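# Recovery maps and approximate sufficiency for tests, measurements, and positive maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel can be reversed on a family of states if and only if it does not increase the optimal error probability of any binary test between mixtures of these states. We determine how robust this equivalence is on finite-dimensional Hilbert spaces. If the family spans a space of dimension $m$ and no such error probability grows by more than $\varepsilon$, then the universal recovery map of Junge, Renner, Sutter, Wilde, and Winter, for a suitable reference state, restores every state up to trace distance $O(\sqrt{\varepsilon\log m})$. For all $m\ge12$ and $\varepsilon\le1/\log m$, this order is optimal in the worst case among all recovery channels. It stays optimal if every measurement can be simulated within $\varepsilon$ after the channel, and even if a $k$-positive map recovers the family within $\varepsilon$, for any fixed $k$. For the set of all states on a code space, we show that no logarithm is needed.

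## 1 Introduction

Throughout, Hilbert spaces are finite-dimensional and logarithms are natural. We write $\mathrm S(A)$ for the density operators on $A$ and $\mathrm{TPCP}(A,B)$ for the channels from $A$ to $B$. Let $Q\subseteq\mathrm S(A)$ be nonempty and compact, and let $\mathcal N\in\mathrm{TPCP}(A,B)$. As in [1], $\mathcal N$ is called *$\varepsilon$-sufficient* for $Q$ if

$$\varepsilon_{\rm rec}:=\min_{\mathcal R\in\mathrm{TPCP}(B,A)}\ \max_{\rho\in Q}\ \tfrac12\|\rho-(\mathcal R\circ\mathcal N)(\rho)\|_1\tag{1}$$

is at most $\varepsilon$.

Junge, Renner, Sutter, Wilde, and Winter [1] related this notion to the loss of relative entropy,

$$\Delta(\rho\|\sigma):=D(\rho\|\sigma)-D(\mathcal N(\rho)\|\mathcal N(\sigma)).$$

They constructed a channel $\mathcal R_{\sigma,\mathcal N}$, an explicit average of rotated Petz maps, such that

$$\Delta(\rho\|\sigma)\ge-2\log F\big(\rho,(\mathcal R_{\sigma,\mathcal N}\circ\mathcal N)(\rho)\big)\tag{2}$$

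whenever $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. Here $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$. The map is *universal*: it does not depend on $\rho$. Later refinements [2, 3, 4] also start from the loss of relative entropy.

A statistician would instead call $\mathcal N$ approximately sufficient if decisions made from its output are almost as good as decisions made from its input [5]. The largest increase of the optimal error probability in a binary test is

$$\varepsilon_{\rm test}:=\tfrac12\max\big\{\|X\|_1-\|\mathcal N(X)\|_1:\ X=p\rho_0-(1-p)\rho_1,\ p\in[0,1],\ \rho_0,\rho_1\in\operatorname{conv}Q\big\}.$$

For general decision problems the corresponding quantity is

$$\varepsilon_{\rm meas}:=\sup_{\mathcal M}\ \min_{\mathcal M'}\ \max_{\rho\in Q}\ \tfrac12\|\mathcal M(\rho)-(\mathcal M'\circ\mathcal N)(\rho)\|_1,$$

where $\mathcal M$ and $\mathcal M'$ are measurements on $A$ and $B$ with the same finite set of outcomes. Finally, let $\varepsilon_k$ be defined as in (1), with $\mathcal R$ ranging over trace-preserving maps that are *$k$-positive*, meaning that $\mathcal R\otimes\mathrm{id}_k$ is positive. Then

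$$\varepsilon_{\rm test}\le\varepsilon_{\rm meas}\le\varepsilon_1\le\varepsilon_2\le\dots\le\varepsilon_{\rm rec}.\tag{3}$$

If one of these quantities vanishes, all of them do [6, 7]. If the states in $Q$ commute, then $\varepsilon_{\rm meas}=\varepsilon_{\rm rec}$, because simulating the measurement in a common eigenbasis recovers the state. This suggests the question we study. *If a channel is almost lossless for every measurement on a family of states, must it be almost reversible on that family?*

**Result.** The answer is no in general, and we determine the size of the gap. If $Q$ spans a space of dimension $m$, then

$$\varepsilon_{\rm rec}\le130\sqrt{\varepsilon_{\rm test}\log m}.\tag{4}$$

Conversely, for every $k$, every $m\ge12$, and every $\varepsilon\in(0,1]$, there is an example with at most $m$ states for which $\varepsilon_k\le\varepsilon$ and $\varepsilon_{\rm rec}$ is at least of order $\min\{1,\sqrt{\varepsilon\log m}\}$. Thus the entire gap between the two ends of (3) can occur between $k$-positivity and complete positivity.

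A second, explicit example shows that the threshold for recoverability in terms of $d=\dim A$ is $\varepsilon_{\rm meas}\asymp1/\log d$. Precise statements are in Section 2.

**History of the problem.** Halmos and Savage [8] proved that, for dominated classical families, sufficiency for all pairs implies sufficiency. Le Cam [5] developed the approximate classical theory, and Petz [9] the exact quantum theory. Blume-Kohout, Ng, Poulin, and Viola [6] related preservation of weighted trace distances to exact correctability. Ticozzi and Viola [10] considered approximate versions for subsystem codes. Exact sufficiency for positive maps is treated in [11, 12]. For two families that are not connected by a given channel, comparison by measurements and comparison by channels already differ in the exact case [13].

The closest earlier work is that of Jenčová [7]. She combined (2) with Frenkel's integral formula [14] to bound the recovery error of a *pair* of states by the loss in hypothesis testing, with a constant depending on their max-relative entropies. Lemma 3.1 below is a version of her argument. Applied directly to a central state of $Q$, it gives an error of order $\sqrt{\varepsilon_{\rm test}\,m}$. Inequality (4) improves this dependence on $m$ exponentially. We know of no earlier lower bound that rules out a uniform estimate of $\varepsilon_{\rm rec}$ by $\varepsilon_{\rm meas}$ or by $\varepsilon_k$.

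## 2 Main results

**Theorem 2.1.** *Let $Q\subseteq\mathrm S(A)$ be compact with $m:=\dim\operatorname{span}Q\ge2$, and let $\mathcal N\in\mathrm{TPCP}(A,B)$. There is a state $\sigma\in\operatorname{conv}Q$ such that*

$$\tfrac12\|\rho-(\mathcal R_{\sigma,\mathcal N}\circ\mathcal N)(\rho)\|_1\le130\sqrt{\varepsilon_{\rm test}\log m}\qquad\text{for all }\rho\in Q.$$

**Theorem 2.2.** *Let $k\ge1$ and $m\ge12$ be integers, and let $\varepsilon\in(0,1]$. There are a family $Q$ of at most $m$ states and a channel $\mathcal N$, which discards one classical bit, such that*

$$\varepsilon_k\le\varepsilon\qquad\text{and}\qquad\varepsilon_{\rm rec}\ge\tfrac1{1300}\min\big\{1,\sqrt{\varepsilon\log m}\big\}.$$

**Remark 2.3.** Fix any one of the quantities $\varepsilon_{\rm test},\varepsilon_{\rm meas},\varepsilon_1,\varepsilon_2,\dots$, and require it to be at most $\varepsilon\in(0,1]$. By (3) and the two theorems, the supremum of $\varepsilon_{\rm rec}$ over all channels and all families of at most $m$ states is

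$$\Theta\big(\min\{1,\sqrt{\varepsilon\log m}\}\big)\qquad(m\ge12).$$

The implied constants are absolute. We have not optimized them.

Theorem 2.2 gives no control of $\dim A$. The next example does, and it also shows that recovery can fail almost completely.

**Theorem 2.4.** *There are families $Q\subseteq\mathrm S(B\otimes C)$, classical on $B$, with the following properties for $\mathcal N=\operatorname{tr}_C$.*

*(i) For every integer $n\ge1$ there is one with $C=\mathbb C^2$ and $\dim(B\otimes C)\le12^n$ such that*

$$\varepsilon_{\rm meas}\le12/n\qquad\text{and}\qquad\varepsilon_{\rm rec}\ge1/48.$$

*Moreover, $\mathcal N$ is $(12/n)$-sufficient for every pair of states in $\operatorname{conv}Q$.*

*(ii) For every $\varepsilon\in(0,1)$ there is one with $\varepsilon_{\rm meas}\le\varepsilon$ and $\varepsilon_{\rm rec}\ge1-\varepsilon$.*

**Remark 2.5.** Since $m\le d^2$ for $d=\dim A$, Theorem 2.1 gives $\varepsilon_{\rm rec}\to0$ whenever $\varepsilon_{\rm test}\log d\to0$. In Theorem 2.4(i) we have $\varepsilon_{\rm meas}\le30/\log d$, while the recovery error stays bounded below.

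The proof of Theorem 2.1 reveals the identity of the state through $O(\log m)$ noisy binary questions. Each question costs $O(\varepsilon_{\rm test})$ in entropy loss.

Both counterexamples use a record of random length. The discarded system can be imitated by reusing the end of the record, which barely changes the distribution of its length. The examples are arranged so that no channel can recover the states in this way.

## 3 Proof of Theorem 2.1

Write $\varepsilon=\varepsilon_{\rm test}$, $K=\operatorname{conv}Q$, and $\phi(\rho)=H(\mathcal N(\rho))-H(\rho)$, where $H$ is the von Neumann entropy. For an ensemble $\{p_i,\omega_i\}$ with average $\bar\omega$,

$$\sum_ip_i\phi(\omega_i)-\phi(\bar\omega)=\sum_ip_i\,\Delta(\omega_i\|\bar\omega).\tag{5}$$

This is the loss of Holevo information. It is nonnegative by data processing, so $\phi$ is convex.

### Step 1: Comparable pairs

**Lemma 3.1** (cf. [7]). *If $\rho,\tau\in K$ and $\tau/3\le\rho\le3\tau$, then $\Delta(\rho\|\tau)\le5\varepsilon$.*

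*Proof.* Frenkel's formula [14], in the form given in [15], states that

$$D(\rho\|\tau)=\int_1^\infty\Big(\frac{\operatorname{tr}(\rho-\gamma\tau)_+}{\gamma}+\frac{\operatorname{tr}(\tau-\gamma\rho)_+}{\gamma^2}\Big)\,\mathrm d\gamma.$$

Both positive parts vanish for $\gamma\ge3$, before and after applying $\mathcal N$. Since $\operatorname{tr}X_+=\frac12(\|X\|_1+\operatorname{tr}X)$, the channel decreases each numerator by at most $(1+\gamma)\varepsilon$. Hence

$$\Delta(\rho\|\tau)\le\varepsilon\int_1^3\frac{(1+\gamma)^2}{\gamma^2}\,\mathrm d\gamma=\Big(\frac83+2\log3\Big)\varepsilon\le5\varepsilon.\qquad\square$$

### Step 2: Ensembles

The set $K$ is a convex body in an affine space of dimension $m-1$. Let $\sigma_0$ be its centroid. The Minkowski–Radon inequality states that $\sigma_0+t(\sigma_0-\rho)\in K$ for all $\rho\in K$ and $0\le t\le1/(m-1)$. We use it with $t=1/m$.

Define $K':=\{\frac12(\rho+\sigma_0):\rho\in K\}$. Passing from $K$ to $K'$ avoids an additional term of order $\varepsilon\log(1/\varepsilon)$ in the next lemma.

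**Lemma 3.2.** *For every ensemble of at most $m$ states in $K'$, the quantity (5) is at most $1770\,\varepsilon\log m$.*

*Proof.* Write $\omega_i=\frac12(\rho_i+\sigma_0)$ for $i=1,\dots,m$, allowing zero weights. Put

$$\rho_0=\sigma_0+\frac1m\Big(\sigma_0-\frac1m\sum_{i=1}^m\rho_i\Big)\in K.$$

Then $\sigma_0=\sum_{j=0}^mu_j\rho_j$, where $u_0=\frac m{m+1}$ and $u_j=u:=\frac1{m(m+1)}$ for $j\ge1$. Set $p_0=0$ and

$$\pi_j=\frac{p_j+u_j}2,\qquad W_{ji}=\frac{p_i(\delta_{ij}+u_j)}{p_j+u_j}\qquad(0\le j\le m,\ 1\le i\le m).$$

The matrix $W$ is stochastic, and

$$\frac u2\,p_i\le W_{ji}\le\frac2u\,p_i,\qquad\sum_j\pi_jW_{ji}\,\rho_j=p_i\omega_i.\tag{6}$$

Draw a label $J$ with law $\pi$, and make $T=\lceil352\log m\rceil$ observations, independent given $J$. Observation $t$ consists of a uniformly random function $f_t:\{0,\dots,m\}\to\{\pm1\}$ and a sign $z_t$ that equals $f_t(J)$ with probability $3/4$. Let $\tau_t\in K$ be the conditional expectation of $\rho_J$ given the first $t$ observations. This is a martingale with $\tau_0=\bar\omega$.

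Each observation multiplies every posterior probability by a factor in $[1/3,3]$. Thus $\tau_{t-1}/3\le\tau_t\le3\tau_{t-1}$. Applying (5) and Lemma 3.1 at each step gives

$$\mathbb E\,\phi(\tau_T)-\phi(\bar\omega)\le5\varepsilon T\le1770\,\varepsilon\log m.\tag{7}$$

It remains to obtain the given ensemble by averaging $\tau_T$. Let $\hat J$ be a label maximizing $\sum_tz_tf_t(j)$, and let $G_{jj'}=\Pr(\hat J=j'\mid J=j)$. Given $J=j$ and $j'\ne j$, the variables $z_t(f_t(j)-f_t(j'))$ are independent, lie in $[-2,2]$, and have mean $1/2$. By Hoeffding's inequality and a union bound,

$$1-G_{jj}\le m\,\mathrm e^{-T/32}\le m^{-10}\le u^2/16.$$

In the maximum absolute row sum norm we therefore have $\|G-1\|\le u^2/8$, and so $\|G^{-1}-1\|\le u^2/4$. By (6), the matrix $V=G^{-1}W$ satisfies

$$V_{ji}\ge\frac u2\,p_i-\frac{u^2}4\cdot\frac2u\,p_i=0.$$

Its rows sum to one, so it is stochastic.

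Draw $I$ from row $\hat J$ of $V$. The transition matrix from $J$ to $I$ is then $GV=W$, and $I$ is independent of $J$ given the observations. By (6), $\Pr(I=i)=p_i$, and $\mathbb E[\tau_T\mid I=i]=\omega_i$ whenever $p_i>0$. Convexity gives $\sum_ip_i\phi(\omega_i)\le\mathbb E\,\phi(\tau_T)$, and (7) proves the lemma. $\square$

### Step 3: Choice of the reference state

We adapt the usual characterization of capacity-achieving ensembles [16]. Let $\Lambda$ be the supremum of (5) over finite ensembles in $K'$. For fixed states and a fixed average, (5) is affine in the weights. It is therefore maximized by weights supported on linearly independent states, of which there are at most $m$. By compactness $\Lambda$ is attained, and by Lemma 3.2 we have $\Lambda\le1770\,\varepsilon\log m$.

Let $\sigma$ be the average of a maximizing ensemble. Add a state $\omega\in K'$ to this ensemble with weight $t\in(0,1)$, and put $\sigma^t=(1-t)\sigma+t\omega$. Maximality and (5) give

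$$\Lambda\ge(1-t)\Lambda+(1-t)\Delta(\sigma\|\sigma^t)+t\,\Delta(\omega\|\sigma^t).$$

Hence $\Delta(\omega\|\sigma^t)\le\Lambda$. Every $\rho\in K$ satisfies $\rho\le(m+1)\sigma_0$, so all states in $K'$ have the same support. We may therefore let $t\to0$, which yields $\Delta(\omega\|\sigma)\le\Lambda$.

By (2) and the inequality $\frac12\|\omega-\omega'\|_1\le\sqrt{1-F(\omega,\omega')^2}$, the single channel $\mathcal R_{\sigma,\mathcal N}$ recovers all of $K'$ within $\sqrt\Lambda$. This is where universality is used. Every $\rho\in Q$ equals $2\omega-\sigma_0$ with $\omega,\sigma_0\in K'$. By linearity, its recovery error is at most $3\sqrt\Lambda\le130\sqrt{\varepsilon\log m}$. $\square$

## 4 Proof of Theorem 2.2

We need many families of states that $k$-positive maps can convert into one another, while channels cannot. The following lemma is proved in Appendix A.

**Lemma 4.1.** *Let $k\ge1$, let $\delta>0$, and let $Y$ be a finite set. There are Hilbert spaces $B_y$, $y\in Y$, with traceless Hermitian unitaries $U_{y,1},U_{y,2},U_{y,3}$ on $B_y$ that have the following properties. Put $U_{y,-i}=-U_{y,i}$ and*

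$$\gamma_{y,s}=\frac{1+U_{y,s}}{\dim B_y},\qquad s\in\{\pm1,\pm2,\pm3\}.$$

*(a) For all $y,z$ there is a $k$-positive trace-preserving map $\mathcal P_{y\to z}$ with $\frac12\|\mathcal P_{y\to z}(\gamma_{y,s})-\gamma_{z,s}\|_1\le\delta$ for all $s$.*

*(b) For $y\ne z$ we have $\big\|\frac13\sum_{i=1}^3U_{y,i}^{\mathsf T}\otimes U_{z,i}\big\|\le\frac{19}{20}$.*

### Step 1: The family

The classical part of the construction resembles the martingales of maximal variation of Mertens and Zamir [17] and Neyman [18]. Set

$$L=\lfloor\log_2(m/6)\rfloor,\qquad b=\Big\lceil\frac2{\varepsilon L}\Big\rceil,\qquad n=Lb,\qquad h=\frac1{2\sqrt b}.$$

For $\theta\in\{\pm1\}^L$, consider $n$ independent random signs arranged in $L$ consecutive blocks of length $b$. The signs in block $l$ have mean $h\theta_l$. Let $P_\theta(y)$ be the probability that the sequence begins with the word $y$.

Let $Y$ be the set of words of lengths $0,\dots,n-1$. For $y\in Y$, let $\theta(y)$ be the coordinate of $\theta$ that governs position $|y|+1$. Apply Lemma 4.1 with $\delta=\varepsilon/2$, and set $B=\bigoplus_{y\in Y}B_y$ and $A=B\otimes\mathbb C^2$. The family $Q$ consists of the $6\cdot2^L\le m$ states

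$$\rho_{\theta,s}=\frac1n\bigoplus_{y\in Y}P_\theta(y)\,\gamma_{y,s}\otimes\frac{1+h\,\theta(y)Z}2,\qquad Z=\operatorname{diag}(1,-1).$$

The last factor is a classical bit holding the next sign of the sequence. The channel $\mathcal N$ discards it.

### Step 2: Recovery by a $k$-positive map

Measure $y$. If $y=zx$ with last letter $x$, apply $\mathcal P_{y\to z}$ and set the bit to $x$. If $y$ is empty, output a fixed state. This map is $k$-positive and trace preserving.

Up to an error $\delta$, it reproduces all summands of $\rho_{\theta,s}$ with $|z|\le n-2$. The remaining summands have total weight $1/n$. Hence $\varepsilon_k\le\delta+1/n\le\varepsilon$.

### Step 3: Recovery by a channel

Choose $\theta$ and $s$ uniformly and independently, and then choose $y$ with probability $P_\theta(y)/n$. Let $\hat\theta(y)=\mathbb E[\theta(y)\mid y]$.

For a fixed length of $y$, the mean of $|\hat\theta(y)|$ is the total variation distance between $j$ independent signs of mean $h$ and $j$ independent signs of mean $-h$, for some $j<b$. These two distributions have fidelity $(1-h^2)^{j/2}$, so their distance is at most $h\sqrt j\le1/2$. Therefore

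$$\mathbb E\big[(\theta(y)-\hat\theta(y))\,\theta(y)\big]=1-\mathbb E\,\hat\theta(y)^2\ge\tfrac12.$$

Consider the observables

$$O_{\theta,s}=\bigoplus_{z\in Y}\Big(U_{z,s}\otimes1+\frac{\theta(z)-\hat\theta(z)}{40}\,1\otimes Z\Big).$$

They have norm at most $21/20$, and the preceding estimate gives

$$\mathbb E\operatorname{tr}O_{\theta,s}\rho_{\theta,s}\ge1+\frac h{80}.\tag{8}$$

Now let $\mathcal R\in\mathrm{TPCP}(B,A)$. Let $\mathcal R_{yz}$ be its completely positive component from $B_y$ to $B_z\otimes\mathbb C^2$, and let $J_{yz}\ge0$ be the Choi matrix of this component divided by $\dim B_y$. The numbers $r_{yz}=\operatorname{tr}J_{yz}$ satisfy $\sum_zr_{yz}=1$. Averaging over $s$ gives

$$\mathbb E_s\operatorname{tr}\big[(U_{z,s}\otimes1)\mathcal R_{yz}(\gamma_{y,s})\big]=\operatorname{tr}\Big[J_{yz}\Big(\frac13\sum_{i=1}^3U_{y,i}^{\mathsf T}\otimes U_{z,i}\otimes1\Big)\Big].$$

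This is at most $r_{yy}$ if $z=y$. By Lemma 4.1(b), it is at most $\frac{19}{20}r_{yz}$ otherwise. Furthermore,

$$v_{yz}:=\mathbb E_s\operatorname{tr}\big[(1\otimes Z)\mathcal R_{yz}(\gamma_{y,s})\big]$$

does not depend on $\theta$ and satisfies $|v_{yz}|\le r_{yz}$.

Given $\theta$ and $y$, a component with $z\ne y$ thus contributes at most $(\frac{19}{20}+\frac2{40})r_{yz}=r_{yz}$ to the mean of $O_{\theta,s}$. The component with $z=y$ contributes at most

$$r_{yy}+\tfrac1{40}\big(\theta(y)-\hat\theta(y)\big)v_{yy},$$

and the last term has mean zero given $y$. Consequently,

$$\mathbb E\operatorname{tr}\big[O_{\theta,s}(\mathcal R\circ\mathcal N)(\rho_{\theta,s})\big]\le1.$$

Comparison with (8) gives $\frac{21}{10}\varepsilon_{\rm rec}\ge h/80$, that is, $\varepsilon_{\rm rec}\ge1/(336\sqrt b)$.

Finally, $b\le\max\{1,4/(\varepsilon L)\}$ and $\log m\le\log(12\cdot2^L)\le3.2L$. Since $336\sqrt{12.8}<1300$, the theorem follows. $\square$

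## 5 Proof of Theorem 2.4

### Step 1: The family and its recovery error

Let $C=\mathbb C^r$, and let $\mathcal D_t(X)=tX+(1-t)\operatorname{tr}(X)\,1_C/r$ be the depolarizing channel. Let $\mathcal X$ be a finite list of rank-one projectors on $C$ with average $1_C/r$. The operators $rx/|\mathcal X|$, $x\in\mathcal X$, then form a measurement.

Let $B$ have an orthonormal basis indexed by the words over $\mathcal X$ of lengths $0,\dots,n-1$. Fix $\eta\in(0,1)$. For each tuple $\theta=(\theta_1,\dots,\theta_n)$ of pure states on $C$, define

$$P_\theta(x_1\cdots x_l)=\prod_{j=1}^l\frac{r\operatorname{tr}(x_j\theta_j)}{|\mathcal X|},\qquad\rho_\theta=\frac1n\sum_yP_\theta(y)\,|y\rangle\!\langle y|\otimes\mathcal D_\eta(\theta_{|y|+1}).$$

Let $Q$ be the set of these states. The register $B$ holds measurement results for the first few $\theta_j$, and $C$ holds a noisy copy of the next one.

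The projector $\Pi_\theta=\sum_z|z\rangle\!\langle z|\otimes\theta_{|z|+1}$ has expectation $\eta+(1-\eta)/r$ in $\rho_\theta$. Choose the $\theta_j$ independently from the unitarily invariant measure. Given $y=x_1\cdots x_l$, the conditional mean of $\theta_j$ is $(1_C+x_j)/(r+1)$ for $j\le l$, and $1_C/r$ for $j>l$. Hence $\mathbb E[\Pi_\theta\mid y]\le2/(r+1)$ as an operator. A recovery channel sees only $y$, so

$$\varepsilon_{\rm rec}\ge\eta+\frac{1-\eta}r-\frac2{r+1}.\tag{9}$$

### Step 2: Simulation from the record

We use postselection as in the detection loophole for Bell experiments [19]. After each failure, the record supplies another attempt.

**Lemma 5.1.** *Suppose that $\mathcal D_t(\mathrm S(C))\subseteq\operatorname{conv}\mathcal X$. For each word $y$, let $\mathcal E_y$ be a measure-and-prepare channel from $C$ to a common output system. Then there is a channel $\mathcal S$ with input $B$ such that, for all $\theta$,*

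$$\frac12\Big\|(\mathcal S\circ\mathcal N)(\rho_\theta)-\frac1n\sum_yP_\theta(y)\,(\mathcal E_y\circ\mathcal D_t)(\theta_{|y|+1})\Big\|_1\le\frac{|\mathcal X|}n.\tag{10}$$

*Proof.* Fix $y$ and write $\mathcal E_y(X)=\sum_arw_a\operatorname{tr}(\mu_aX)\,\tau_a$, where $w$ is a probability vector and $\mu_a,\tau_a$ are states. Choose probability vectors $c_a$ with $\mathcal D_t(\mu_a)=\sum_xc_a(x)x$. The operators $E_y(x)=\sum_aw_ac_a(x)\tau_a$ are positive and have trace at most one. Put $q=1/|\mathcal X|$. Since $\mathcal D_t$ is self-adjoint, every state $\psi$ satisfies

$$\sum_x\frac{r\operatorname{tr}(x\psi)}{|\mathcal X|}\,E_y(x)=q\,(\mathcal E_y\circ\mathcal D_t)(\psi).\tag{11}$$

On input $x_1\cdots x_l$, the channel $\mathcal S$ tries the positions $j=l,l-1,\dots,1$ in turn. At position $j$ it sets $y=x_1\cdots x_{j-1}$ and accepts with probability $\operatorname{tr}E_y(x_j)$. If it accepts, it outputs the normalization of $E_y(x_j)$ and stops. If all attempts fail, it outputs a fixed state.

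Consider acceptance at position $j$, and sum over $x_l,x_{l-1},\dots,x_{j+1}$ in this order. By (11), each sum contributes a rejection probability $1-q$, whatever the preceding letters are. Summing also over $x_j$ and over $l=j,\dots,n-1$, we obtain each term of the target state in (10) with $|y|=j-1$, multiplied by

$$\sum_{l=j}^{n-1}q(1-q)^{l-j}=1-(1-q)^{n-j}.$$

The two states in (10) therefore dominate a common positive operator of trace

$$1-\frac1n\sum_{j=1}^n(1-q)^{n-j}\ge1-\frac1{qn}.\qquad\square$$

On states that are classical on $B$, a measurement $\{M_a\}$ on $B\otimes C$ acts through the measurements $\{\langle y|M_a|y\rangle\}$ on $C$. Lemma 5.1 with $t=\eta$ thus gives

$$\varepsilon_{\rm meas}\le|\mathcal X|/n\qquad\text{whenever }\mathcal D_\eta(\mathrm S(C))\subseteq\operatorname{conv}\mathcal X.\tag{12}$$

### Step 3: Choice of parameters

For (i), take $r=2$ and $\eta=3/8$, and let $\mathcal X$ be the twelve vertices of a regular icosahedron on the Bloch sphere. Its inradius is $\sqrt{(5+2\sqrt5)/15}>3/4$, so Lemma 5.1 applies for all $0\le t\le3/4$. Equations (9) and (12) give $\varepsilon_{\rm rec}\ge1/48$ and $\varepsilon_{\rm meas}\le12/n$. The dimension is $2(12^n-1)/11\le12^n$.

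Now let $\rho,\rho'\in\operatorname{conv}Q$. We can write

$$\rho=\frac1n\sum_y|y\rangle\!\langle y|\otimes\mathcal D_{3/8}(a_y),$$

where $a_y$ is the corresponding average of $P_\theta(y)\theta_{|y|+1}$. Define $a'_y$ in the same way from $\rho'$. For each $y$, choose two orthogonal axes whose span contains the Bloch vectors of $a_y$ and $a'_y$.

Let $\mathcal E_y$ measure along one of these axes, chosen uniformly, and output $|y\rangle\!\langle y|$ together with the observed eigenstate. This halves every Bloch vector in the chosen plane, so

$$(\mathcal E_y\circ\mathcal D_{3/4})(a_y)=|y\rangle\!\langle y|\otimes\mathcal D_{3/8}(a_y),$$

and likewise for $a'_y$. Averaging (10) with $t=3/4$ shows that $\mathcal S$ recovers both $\rho$ and $\rho'$ within $12/n$.

For (ii), take $\eta=1-\varepsilon/2$ and $r\ge4/\varepsilon$. The set $\mathcal D_\eta(\mathrm S(C))$ is compact and lies in the relative interior of $\mathrm S(C)$. It is therefore contained in the convex hull of finitely many pure states. Complete each of them to an orthonormal basis, and let $\mathcal X$ list all the resulting projectors. For $n\ge|\mathcal X|/\varepsilon$, equations (9) and (12) prove the claim. $\square$

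## 6 Pairwise sufficiency and joint measurability

The first consequence is a quantitative quantum version of the Halmos–Savage theorem.

**Corollary 6.1** (Pairwise sufficiency). *Let $Q$ be compact and convex, with $m=\dim\operatorname{span}Q\ge2$. If $\mathcal N$ is $\varepsilon$-sufficient for every pair of states in $Q$, then it is $130\sqrt{\varepsilon\log m}$-sufficient for $Q$. No bound that is independent of $m$ and tends to zero with $\varepsilon$ can hold.*

*Proof.* A test between two states can be preceded by their recovery channel, so $\varepsilon_{\rm test}\le\varepsilon$. Apply Theorem 2.1. For the last claim, take the convex hulls of the families in Theorem 2.4(i). $\square$

If a single measurement simulates all others exactly on $Q$, then a measure-and-prepare channel leaves $Q$ invariant. Theorem 2.1, with $\mathcal N$ a measurement, makes this robust when $m$ is bounded. It is not robust in general.

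**Corollary 6.2** (Joint measurability). *For every $\varepsilon\in(0,1/2)$ there is a family of states on which every measurement can be simulated within $\varepsilon$ by classically processing one fixed measurement, although every measure-and-prepare channel moves some state of the family by at least $1-2\varepsilon$ in trace distance.*

*Proof.* Take the family in Theorem 2.4(ii) and the measurement of $B$. Suppose that a measurement $\mathcal M$ followed by a preparation $\mathcal P$ moves every state by at most $\delta$. If $\mathcal M'$ simulates $\mathcal M$ within $\varepsilon$, then $\mathcal P\circ\mathcal M'$ is a recovery channel with error at most $\delta+\varepsilon$. Hence $\delta\ge1-2\varepsilon$. $\square$

## 7 Approximate quantum error correction

The families above are far from being the full state space of a subspace. For a code space, binary tests control recovery with no dependence on the dimension, even in the presence of a reference system. The proof combines standard tools: the pretty good measurement [20], a coherent decoder of the kind used in [21], and a minimax argument as in [22].

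**Proposition 7.1.** *Let $C$ be a subspace of $A$, let $Q=\mathrm S(C)$, and let $\mathcal N\in\mathrm{TPCP}(A,B)$. There is a channel $\mathcal R\in\mathrm{TPCP}(B,C)$ such that*

$$F\big(\psi,(\mathrm{id}_R\otimes\mathcal R\circ\mathcal N)(\psi)\big)\ge1-12\,\varepsilon_{\rm test}$$

*for every reference system $R$ and every pure state $\psi$ on $R\otimes C$.*

*Proof.* Write $\varepsilon=\varepsilon_{\rm test}$. We may assume $\varepsilon\le1/12$. Every Hermitian $X$ on $C$ satisfies

$$\|\mathcal N(X)\|_1\ge(1-2\varepsilon)\|X\|_1.\tag{13}$$

The squared fidelity in the statement equals $\sum_a|\operatorname{tr}\psi_CK_a|^2$, where the $K_a$ are Kraus operators of $\mathcal R\circ\mathcal N$. It is convex in $\psi_C$ and affine in $\mathcal R$. By the minimax theorem, it suffices to construct $\mathcal R$ for one given state $|\psi\rangle=\sum_i\sqrt{p_i}\,|i\rangle|i\rangle$.

Let $V$ be an isometric extension of $\mathcal N$, and put $v_i=V|i\rangle$. Applying (13) to $|i\rangle\!\langle1|+|1\rangle\!\langle i|$ gives $\|\mathcal N(|i\rangle\!\langle1|)\|_1\ge1-2\varepsilon$. By polar decomposition, there are unitaries $U_i$ on $B$ with $\langle v_1,U_iv_i\rangle\ge1-2\varepsilon$. Thus $\|U_iv_i-v_1\|^2\le4\varepsilon$.

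Put $\tau_i=p_i\mathcal N(|i\rangle\!\langle i|)$, $\tau=\sum_i\tau_i$, and $M_i=\tau^{-1/2}\tau_i\tau^{-1/2}$. Add the projector onto $\ker\tau$ to $M_1$, so that $\{M_i\}$ is a measurement. For any signs $s_i$, equation (13) and Hölder's inequality give

$$1-2\varepsilon\le\Big\|\sum_is_i\tau_i\Big\|_1\le\Big\|\sum_is_i\,\tau^{-1/4}\tau_i\tau^{-1/4}\Big\|_2.$$

Squaring and averaging over the signs yields $\sum_i\operatorname{tr}M_i\tau_i\ge1-4\varepsilon$.

Let $\mathcal R$ apply the isometry $W=\sum_j|j\rangle\otimes U_j\sqrt{M_j}$ and discard $B$. The overlap of $WV|\psi\rangle$ with $\xi=\sum_i\sqrt{p_i}\,|i\rangle|i\rangle\otimes U_iv_i$ is $\sum_i\operatorname{tr}\sqrt{M_i}\,\tau_i\ge1-4\varepsilon$. Hence

$$\big\|WV|\psi\rangle-\xi\big\|\le\sqrt{8\varepsilon},\qquad\big\|\xi-|\psi\rangle\otimes v_1\big\|\le2\sqrt\varepsilon.$$

The fidelity is therefore at least $1-\frac12(\sqrt8+2)^2\varepsilon\ge1-12\varepsilon$. $\square$

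## 8 Conclusion

Sufficiency for tests, sufficiency for measurements, and reversibility by a $k$-positive map all coincide with reversibility by a channel in the exact case. If any of them holds up to an error $\varepsilon$ on a family of at most $m$ states, with $m\ge12$, the worst-case recovery error has order $\min\{1,\sqrt{\varepsilon\log m}\}$. The universal recovery map of [1] attains this order.

Two finer questions remain open. In terms of $d=\dim A$, we have located the threshold $\varepsilon\asymp1/\log d$, but not the optimal rate below it. Likewise, under the pairwise hypothesis of Corollary 6.1, we have shown that the logarithm is necessary, but not that the square root is.

## Appendix

## A Proof of Lemma 4.1

The construction belongs to a known circle of ideas in operator algebras. Small tensor norms between different matrix representations were used by Junge and Pisier [23]. Strong convergence of random matrices was introduced by Haagerup and Thorbjørnsen [24], who used it to obstruct completely positive liftings. By contrast, $k$-positive liftings always exist locally [25]. We give a direct formula for the maps we need.

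Let $\Gamma=\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$, with generators $g_1,g_2,g_3$, word length $|\cdot|$, and left regular representation $\lambda$. Its Cayley graph is the 3-regular tree. We use three known facts.

**(F1)** For every unitary representation $\pi$ of $\Gamma$, we have $\|\sum_i\pi(g_i)\otimes\lambda(g_i)\|=2\sqrt2$. This is Kesten's formula for the tree [26] combined with Fell's absorption principle.

**(F2)** (Haagerup [27].) For $0<c<1$, the kernel $(u,v)\mapsto c^{|uv^{-1}|}$ is positive semidefinite. If $f$ is supported on words of length $j$, then

$$\Big\|\sum_wf(w)\lambda(w)\Big\|\le(j+1)\|f\|_2.$$

These statements are given in [27] for free groups, and they use only the tree structure. The kernel is the covariance of a symmetric $\pm1$ Markov chain on the tree with edge correlation $c$. For the norm bound, split the convolution according to the number $0,\dots,j$ of cancelled letters. Each part has norm at most $\|f\|_2$ by Cauchy–Schwarz.

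**(F3)** (Collins and Male [28].) There are unitary representations $\pi_D$ of $\Gamma$ on $\mathbb C^D$, for even $D$, with $\operatorname{tr}\pi_D(g_i)=0$ and the following properties as $D\to\infty$. First, $\chi_D(w):=D^{-1}\operatorname{tr}\pi_D(w)\to0$ for $w\ne e$. Second,

$$\Big\|\sum_wa(w)\otimes\pi_D(w)\Big\|\to\Big\|\sum_wa(w)\otimes\lambda(w)\Big\|$$

for every finitely supported matrix-valued function $a$. Almost surely, one may take the $\pi_D(g_i)$ to be independent Haar conjugates of a traceless diagonal sign matrix.

**The maps.** Choose $c\in(0,1)$ with $1-c^2<\delta$. Then choose $\ell\ge1$ with

$$k\sum_{j>\ell}(j+1)^2c^j\le\frac{1-c}2.\tag{14}$$

Define a map from $D\times D$ matrices to $D'\times D'$ matrices by

$$\mathcal P_{D,D'}(X)=\frac1{D'}\Big(\operatorname{tr}(X)\,1+c\sum_{1\le|w|\le\ell}c^{|w|}\operatorname{tr}\big(X\pi_D(w)^\dagger\big)\big(\pi_{D'}(w)-\chi_{D'}(w)1\big)\Big).$$

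It preserves trace and Hermiticity. By the first property in (F3), as $D,D'\to\infty$,

$$\Big\|\mathcal P_{D,D'}\Big(\frac{1\pm\pi_D(g_i)}D\Big)-\frac{1\pm c^2\pi_{D'}(g_i)}{D'}\Big\|_1\to0.$$

So the approximation required in (a) holds for all sufficiently large $D$ and $D'$.

**$k$-positivity.** We claim that $\mathcal P_{D,D'}$ is $k$-positive for all sufficiently large $D$ and $D'$. A map is $k$-positive exactly when its Choi matrix is positive after every compression of the input factor by an isometry $V:\mathbb C^k\to\mathbb C^D$. Up to the factor $1/D'$, such a compression equals

$$1+c\sum_{1\le|w|\le\ell}c^{|w|}\,V^\dagger\overline{\pi_D(w)}\,V\otimes\big(\pi_{D'}(w)-\chi_{D'}(w)1\big).\tag{15}$$

Suppose that (15) fails to be positive along a sequence with $D,D'\to\infty$. Passing to a subsequence, we may assume that $V^\dagger\overline{\pi_D(w)}V$ converges to a $k\times k$ matrix $a(w)$ for each $w$. Then $a(e)=1$, and the block kernel $(u,v)\mapsto a(uv^{-1})$ is positive semidefinite.

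Let $f$ be one matrix entry of $a$, restricted to words of length $j$. Then $\|f\|_2^2$ is a limit of matrix elements of $\sum_w\overline{f(w)\pi_D(w)}$ between unit vectors. By (F2) and (F3), $\|f\|_2^2\le(j+1)\|f\|_2$, so $\|f\|_2\le j+1$. A second application of (F2), entry by entry, gives

$$\Big\|\sum_{|w|=j}a(w)\otimes\lambda(w)\Big\|\le k(j+1)^2.$$

The series $\sum_wc^{|w|}a(w)\otimes\lambda(w)$ therefore converges in norm. Its $(u,v)$ block is $c^{|uv^{-1}|}a(uv^{-1})$, so it is positive by (F2) and the Schur product theorem. By (14),

$$x:=\sum_{|w|\le\ell}c^{|w|}a(w)\otimes\lambda(w)\ge-\frac{1-c}2.$$

Let $x_{D'}$ be the same Hermitian sum with $\pi_{D'}$ in place of $\lambda$. Applying (F3) to $M-x$, for a scalar $M\ge\|x\|$, shows that $x_{D'}\ge-\frac{1-c}2-o(1)$.

The operator (15) differs from $1+c(x_{D'}-1)$ by $o(1)$ in norm. It is thus at least $(1-c)(1-c/2)-o(1)$, which is eventually positive. This contradiction proves the claim.

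**Choice of dimensions.** Choose dimensions $D_y$, $y\in Y$, one after another, all large enough for the two preceding conclusions. Put $B_y=\mathbb C^{D_y}$, $U_{y,i}=\pi_{D_y}(g_i)$, and $\mathcal P_{y\to z}=\mathcal P_{D_y,D_z}$. This gives (a).

Once $D_y$ is fixed, (F1) and (F3) show that

$$\Big\|\frac13\sum_i\overline{U_{y,i}}\otimes\pi_D(g_i)\Big\|\to\frac{2\sqrt2}3<\frac{19}{20}\qquad(D\to\infty).$$

Since $U_{y,i}^{\mathsf T}=\overline{U_{y,i}}$, each new dimension can be chosen so that (b) holds against all earlier ones. By complex conjugation, the norm in (b) is symmetric in $y$ and $z$. This proves (b). $\square$
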